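# A Short Proof of the Error Bound for Mixed Matrix Completion in Complex Survey Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao, Wang, Wang and Yang (2024) recover a mixed-type survey matrix by an inverse probability weighted likelihood with a nuclear norm penalty. Their main theorem bounds the Frobenius error of this estimator. We show that the theorem is false as printed and needs two amendments: the squared tuning parameter must be rescaled, and the entrywise bound used in its proof must be imposed on the estimator. We then give a short proof of the amended theorem, with the claimed rate and probability and under a weaker condition on the tuning parameter. The usual proof of restricted strong convexity is replaced by a two-point calculation and Markov's inequality. No peeling, concentration of suprema or tangent space projection is needed.

## 1 Introduction

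Large surveys record binary, count and continuous answers side by side, and many answers are missing. When the underlying parameter matrix has low rank, matrix completion can estimate all its entries at once. Mao et al. (2024) adapted this approach to unequal inclusion probabilities and to response probabilities fitted from covariates.

Their analysis follows a route developed by Negahban and Wainwright (2012) and Klopp (2014), and extended to exponential families by Lafond (2015) and Alaya and Klopp (2019). Its hard step is restricted strong convexity, which transfers an error bound from the observed entries to the whole matrix. The possible errors are split into shells. On each shell a supremum is bounded by symmetrization, contraction and a concentration inequality, and the failure probabilities are summed. The sharper treatments of Wainwright (2019, Chapter 10) and Liu and Weng (2024) also use such peeling. Koltchinskii et al. (2011) avoid this step, but for a different estimator built on a known sampling distribution.

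This paper keeps the nuclear norm inside a single supremum. Changing one entry at a time, we compare that supremum with a linear one, which is *exactly zero* unless a random matrix has a large operator norm. Its expectation is then so small that Markov's inequality suffices. The entrywise replacement adapts the proof of the contraction principle (Ledoux and Talagrand, 1991; Meir and Zhang, 2003), and localization by a negative offset appears in Liang et al. (2015). The proof of Theorem 1 quotes only the matrix Bernstein inequality and a singular value inequality of Mirsky (1960), whose use in low-rank recovery we take from Oymak et al. (2011). Theorem 2 is a refinement for response probabilities that tend to zero. Section 4 shows why the original statement must be amended.

**Notation.** The singular values of a matrix $\mathbf A$ are $\sigma_1(\mathbf A)\ge\sigma_2(\mathbf A)\ge\cdots$. Its operator, Frobenius and nuclear norms are $\|\mathbf A\|$, $\|\mathbf A\|_F$ and $\|\mathbf A\|_*$, and $\|\mathbf A\|_\infty=\max_{i,j}|a_{ij}|$. We write $\langle\cdot,\cdot\rangle$ for the trace inner product and $C$ for an absolute constant.

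## 2 Methodology

### 2.1 Problem Formulation

From a population of size $N$ with $H$ strata, $n=n_1+\cdots+n_H$ subjects are drawn with inclusion probabilities $\pi_i$ and asked $L$ questions. We condition on the sample and on its covariate matrix $\mathbf X\in\mathbb R^{n\times D}$.

The answer $y_{ij}$ has density $h_j(y)\exp\{yz^*_{ij}-g_j(z^*_{ij})\}$, where $(g_j,h_j)$ depends on the type of question $j$. Thus $\xi_{ij}=y_{ij}-g_j'(z_{ij}^*)$ has mean zero. The answer is observed when $r_{ij}=1$, where $r_{ij}\sim\mathrm{Bernoulli}(p_{ij})$. As is implicit in Mao et al. (2024), all the $y_{ij}$ and $r_{ij}$ are independent. For each stratum and question, the $p_{ij}$ follow a logistic regression on the covariates, with an intercept.

The target is $\mathbf Z^*=(z^*_{ij})$. Put $\mathbf M^*=[\mathbf X,\mathbf Z^*]$, $q=\operatorname{rank}(\mathbf M^*)$ and $d=n+L$. We take $q\ge1$; the case $q=0$ is covered in Remark 1.

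### 2.2 Estimation Procedure

The first stage fits $\widehat{\mathbf P}=(\hat p_{ij})$ to $\mathbf R=(r_{ij})$ by maximum likelihood, over the closure of the logistic model if the data are separated. Let
$$
c_i=\frac{n}{N\pi_i},\qquad w_{ij}=\frac{r_{ij}}{p_{ij}},\qquad \hat w_{ij}=\frac{r_{ij}}{\hat p_{ij}},
$$
with $\hat w_{ij}=0$ when $r_{ij}=0$. The objective of the second stage is
$$
\mathcal L_\tau(\mathbf Z)=\frac{\ell(\mathbf Z)}{nL}+\tau\|[\mathbf X,\mathbf Z]\|_*,\qquad
\ell(\mathbf Z)=\sum_{i,j}c_i\hat w_{ij}\{g_j(z_{ij})-y_{ij}z_{ij}\}.
$$
We study any $\widehat{\mathbf Z}$ such that
$$
\mathcal L_\tau(\widehat{\mathbf Z})\le\mathcal L_\tau(\mathbf Z^*)\quad\text{and}\quad\|\widehat{\mathbf Z}\|_\infty\le\beta, \tag{1}
$$
with $\beta$ as in Assumption 3 below. This covers the minimizer over $\{\|\mathbf Z\|_\infty\le\beta\}$, and the unconstrained minimizer whenever it lies in that set. Mao et al. (2024) minimize without a constraint, but their proof takes $\|\widehat{\mathbf Z}-\mathbf Z^*\|_\infty\le2\beta$ for granted.

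## 3 Theoretical Guarantee

The following conditions are imposed for all $i$ and $j$, with positive constants.

**Assumption 1.** $\alpha_L\le n_h/(N\pi_i)\le\alpha_U$ when subject $i$ lies in stratum $h$.

**Assumption 2.** $p_{ij}\ge p_{\min}$.

**Assumption 3.** $\|\mathbf Z^*\|_\infty\le\beta$.

**Assumption 4.** $\inf_{t>0}t^{-1}\mathbb E\exp(t|\xi_{ij}|)\le C_{\mathbf Z}$.

**Assumption 5.** $g_j''\ge L_\beta$ on $[-\beta,\beta]$.

Each is implied by the assumption with the same number in Mao et al. (2024). Assumption 1 is used only through $\alpha_L\le c_i\le\bar\alpha$, where $\bar\alpha=\alpha_U\max_h n/n_h$. The original proof identifies $c_i$ with $n_h/(N\pi_i)$, and under that convention one may take $\bar\alpha=\alpha_U$.

Let $\zeta_{\mathbf R}$ be the largest Euclidean norm of a row or column of $(\hat w_{ij}-w_{ij})$. For a fixed $\delta>0$, define
$$
\gamma=\sqrt{\frac{(n\vee L)\log d}{p_{\min}}},\qquad
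\widetilde\Delta=\max\left\{\frac{\sqrt{C_{\mathbf Z}}\,\gamma}{nL},\ \frac{\alpha_UC_{\mathbf Z}\zeta_{\mathbf R}(\log d)^{1+\delta}}{nL},\ \frac{\sqrt{\alpha_U\beta}\,L_\beta\gamma}{\sqrt{nL}}\right\}.
$$
Theorem 1 of Mao et al. (2024) asserts that for $\tau\ge C_3\widetilde\Delta$, with probability at least $1-3/d$,
$$
\frac{\|\widehat{\mathbf Z}-\mathbf Z^*\|_F^2}{nL}\le\max\left\{\frac{C_1\alpha_L}{\alpha_U\beta^2}\sqrt{\frac{\log d}{nL}},\ \frac{C_2\,q}{\alpha_Lp_{\min}}\left(\tau^2+\frac{\alpha_U^2\log d}{n\wedge L}\right)\right\}. \tag{2}
$$
No constants independent of $n$ and $L$ make this true. As Section 4 shows, the term $\tau^2$ is on the wrong scale and the entrywise bound in (1) is needed. The correct term is $nL\tau^2$. Both this scaling and the entrywise bound are present in Theorem 1 of Alaya and Klopp (2019).

We also replace the condition on $\tau$ by the weaker one
$$
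nL\tau\ge18\,\bar\alpha C_{\mathbf Z}(\gamma+\zeta_{\mathbf R}\log d). \tag{3}
$$

**Theorem 1.** *Under Assumptions 1–5, with probability at least $1-2/d$, every $\tau$ and $\widehat{\mathbf Z}$ satisfying (1) and (3) obey*
$$
\frac{\|\widehat{\mathbf Z}-\mathbf Z^*\|_F^2}{nL}\le Cq\left\{\frac{nL\tau^2}{(\alpha_LL_\beta\, p_{\min})^2}+\frac{\beta^2\log d}{p_{\min}(n\wedge L)}\right\}.
$$

*Proof.* Write $\boldsymbol\Theta=(\theta_{ij})=\widehat{\mathbf Z}-\mathbf Z^*$, $F=\|\boldsymbol\Theta\|_F$ and $\lambda=nL\tau$. Since $\|\boldsymbol\Theta\|_\infty\le2\beta$, the bound is trivial unless $\log d\le p_{\min}(n\vee L)$, which we now assume.

Let $\boldsymbol\Xi=(c_i\hat w_{ij}\xi_{ij})$, and let $\mathbf W'=(r'_{ij}/p_{ij})$ be an independent copy of $\mathbf W=(w_{ij})$. The matrix Bernstein inequality gives
$$
\mathbb P\{\|\boldsymbol\Xi\|>9\bar\alpha C_{\mathbf Z}(\gamma+\zeta_{\mathbf R}\log d)\}\le d^{-1},\qquad
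\mathbb P\{\|\mathbf W-\mathbf W'\|>12\gamma\}\le d^{-3}. \tag{4}
$$
Its hypotheses are checked in Lemma S1 at the end of the paper.

*Step 1: the observed entries.* Mirsky's inequality states that $\|\mathbf A-\mathbf B\|_*\ge\sum_k|\sigma_k(\mathbf A)-\sigma_k(\mathbf B)|$ for matrices of equal size. Applied to $\mathbf M^*$ and $-[\mathbf 0,\boldsymbol\Theta]$, it gives
$$
\|[\mathbf X,\widehat{\mathbf Z}]\|_*\ge\|\mathbf M^*\|_*-\sum_{k\le q}\sigma_k(\boldsymbol\Theta)+\sum_{k>q}\sigma_k(\boldsymbol\Theta)\ge\|\mathbf M^*\|_*+\|\boldsymbol\Theta\|_*-2\sqrt q\,F. \tag{5}
$$
By (1), (5) and Taylor's theorem for each $g_j$,
$$
\frac{\alpha_LL_\beta}{2}\sum_{i,j}\hat w_{ij}\theta_{ij}^2\le\langle\boldsymbol\Xi,\boldsymbol\Theta\rangle+\lambda\left(2\sqrt q\,F-\|\boldsymbol\Theta\|_*\right).
$$
With probability at least $1-1/d$, (3) and (4) give $\|\boldsymbol\Xi\|\le\lambda/2$. Then $\langle\boldsymbol\Xi,\boldsymbol\Theta\rangle\le\lambda\|\boldsymbol\Theta\|_*/2$, so
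$$
\sum_{i,j}\hat w_{ij}\theta_{ij}^2\le\frac{4\lambda\sqrt q\,F}{\alpha_LL_\beta},\qquad\|\boldsymbol\Theta\|_*\le4\sqrt q\,F. \tag{6}
$$

*Step 2: from the observed entries to all entries.* Define
$$
\Gamma=\max_{\|\mathbf A\|_\infty\le1}\Big\{\sum_{i,j}(1-w_{ij})a_{ij}^2-24\gamma\|\mathbf A\|_*\Big\},
$$
$$
\Gamma'=\max_{\|\mathbf A\|_\infty\le1}\Big\{\sum_{i,j}2(w_{ij}-w'_{ij})a_{ij}-24\gamma\|\mathbf A\|_*\Big\}.
$$
Both are nonnegative, since $\mathbf A=\mathbf 0$ is allowed. We claim that $\mathbb E\Gamma\le\mathbb E\Gamma'$.

Replace the summands of $\Gamma$ by those of $\Gamma'$ one at a time. For one replacement, condition on the variables at all other entries and drop the indices. We must compare the expected maxima of
$$
(1-w)a^2+f(\mathbf A)\qquad\text{and}\qquad2(w-w')a+f(\mathbf A),
$$
where $f$ is a fixed continuous function. Let $\mathbf A_0$ and $\mathbf A_1$ maximize the first expression when $r=0$ and $r=1$, and let $a_0,a_1$ be their entries at the current position. With $\bar f=(1-p)f(\mathbf A_0)+pf(\mathbf A_1)$, the first expected maximum equals
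$$
\bar f+(1-p)(a_0^2-a_1^2).
$$
The second expression has mean $\bar f+2(1-p)(a_1-a_0)$ at $\mathbf A=\mathbf A_r$, and mean $\bar f+2(1-p)(a_0-a_1)$ at $\mathbf A=\mathbf A_{r'}$. Its expected maximum is therefore at least $\bar f+2(1-p)|a_0-a_1|$. Since $a_0^2-a_1^2\le2|a_0-a_1|$, the claim follows.

By duality of the operator and nuclear norms, $\Gamma'=0$ when $\|\mathbf W-\mathbf W'\|\le12\gamma$. In all cases $\Gamma'\le2nL/p_{\min}\le d^2/p_{\min}$. Hence (4) gives $\mathbb E\Gamma\le1/(p_{\min}d)$. By Markov's inequality, $\Gamma\le1/p_{\min}$ with probability at least $1-1/d$. Taking $\mathbf A=\boldsymbol\Theta/(2\beta)$ and using the second bound in (6), we obtain
$$
F^2\le\sum_{i,j}w_{ij}\theta_{ij}^2+192\beta\gamma\sqrt q\,F+\frac{4\beta^2}{p_{\min}}. \tag{7}
$$

*Step 3: conclusion.* Because $\hat p_{ij}\le1$, we have $w_{ij}\le\hat w_{ij}/p_{\min}$. Thus (6) and (7) yield
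$$
F^2\le\sqrt q\left(\frac{4\lambda}{\alpha_LL_\beta\,p_{\min}}+192\beta\gamma\right)F+\frac{4\beta^2}{p_{\min}}.
$$
An inequality $F^2\le uF+v$ implies $F^2\le u^2+2v$. Dividing by $nL$ finishes the proof. ∎

**Remark 1.** The condition $\tau\ge C_3\widetilde\Delta$ implies (3) for $C_3=18\bar\alpha\{\sqrt{C_{\mathbf Z}}+\alpha_U^{-1}(\log2)^{-\delta}\}$. Theorem 1 therefore gives (2) with $nL\tau^2$ in place of $\tau^2$, with constants depending only on $\bar\alpha$, $\delta$ and those in the assumptions. The third term of $\widetilde\Delta$ is not needed. The first branch of (2) matters only if $q=0$. In that case (6) gives $\widehat{\mathbf Z}=\mathbf Z^*$, and $C_1$ absorbs the finitely many $(n,L)$ with $\log d>p_{\min}(n\vee L)$.

The proof so far applies to any fitted probabilities computed from $\mathbf X$ and $\mathbf R$. If $C_2$ is also required to be independent of $p_{\min}$, Step 3 can be sharpened using the logistic fit. We combine the classical device of averaging the fitted and true models (see van de Geer, 2000) with a count of hyperplane cells, which Chardon et al. (2026) use to bound logistic likelihood ratios.

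**Theorem 2.** *Under Assumptions 1–5, with probability at least $1-3/d$, every $\tau$ and $\widehat{\mathbf Z}$ satisfying (1) and (3) obey*
$$
\frac{\|\widehat{\mathbf Z}-\mathbf Z^*\|_F^2}{nL}\le Cq\left\{\frac{nL\tau^2}{(\alpha_LL_\beta)^2}+\frac{H\beta^2\log d}{p_{\min}(n\wedge L)}\right\}.
$$

*Proof.* Let $b(\mathbf R)$ count the entries with $r_{ij}=1$ and $\hat p_{ij}>4p_{ij}$. For a binary matrix $\mathbf S$, let $\widehat{\mathbf P}(\mathbf S)$ be the fit when $\mathbf R=\mathbf S$. Give each entry a fair coin and a uniform variable $u_{ij}$ on $(0,1)$, all independent. Define a random map $T$ on binary matrices by
$$
T(\mathbf S)_{ij}=\begin{cases}1\{u_{ij}<p_{ij}\}&\text{on heads},\\ 1\{u_{ij}<\hat p_{ij}(\mathbf S)\}&\text{on tails}.\end{cases}
$$

The probability that $T(\mathbf S)=\mathbf S$ is a product over entries. Each factor is the arithmetic mean of the true and fitted probabilities of $s_{ij}$. It is at least their geometric mean, and at least $5/4$ times that mean at entries counted by $b(\mathbf S)$. The fitted likelihood of $\mathbf S$ is at least the true one, so
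$$
\mathbb P\{T(\mathbf S)=\mathbf S\}\ge(5/4)^{b(\mathbf S)}\,\mathbb P(\mathbf R=\mathbf S).
$$
Summing over $\mathbf S$ bounds $\mathbb E(5/4)^{b(\mathbf R)}$ by the expected number of fixed points of $T$, and hence by the expected size of its range.

Fix the coins and the $u_{ij}$. In one stratum and one column, the logits range over a linear space of dimension at most $q+1$. The thresholds $\operatorname{logit}(u_{ij})$ define at most $n$ hyperplanes in this space, which cut it into at most $\sum_{k\le q+1}\binom nk\le d^{q+1}$ open cells. Almost surely no $u_{ij}$ equals any $\hat p_{ij}(\mathbf S)$, so no fit lies on a hyperplane and a limiting fit can be replaced by a nearby finite one. The cell containing the fit then determines the corresponding block of $T(\mathbf S)$. Thus $T$ takes at most $d^{(q+1)HL}$ values.

By Markov's inequality, with probability at least $1-1/d$,
$$
b(\mathbf R)\le\frac{\{(q+1)HL+1\}\log d}{\log(5/4)}\le14\,qHL\log d.
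$$
Now repeat Step 3, using $\sum w_{ij}\theta_{ij}^2\le4\sum\hat w_{ij}\theta_{ij}^2+4\beta^2b(\mathbf R)/p_{\min}$ in (7). ∎

In particular, suppose that $H$ and $\bar\alpha$ are bounded, $\zeta_{\mathbf R}\log d=O(\gamma)$, and $\tau$ is of the order of the threshold in (3). Then the error is $O\big(q\log d/\{p_{\min}(n\wedge L)\}\big)$, so inequality (2) itself holds for this choice of $\tau$.

## 4 Synthetic Examples

One design shows the need for both amendments. Let $n=L$ be even, $H=D=1$, $\pi_i=n/N$, $x_i=(-1)^i$ and $p_{ij}=1/2$. Let all answers be Bernoulli, with $\|\mathbf Z^*\|_\infty\le1$. The assumptions of Mao et al. (2024) hold with constants independent of $n$, and $\|\mathbf X\|_*=\sqrt n$.

Each $\hat p_{ij}$ is the mean of $n/2$ fair coins. By Hoeffding's inequality, all of them are at least $1/4$ with probability at least $1-2ne^{-n/16}$. On this event,
$$
\zeta_{\mathbf R}\le2\sqrt n,\qquad\|\nabla\ell(\mathbf Z)\|_\infty\le4\quad\text{for all }\mathbf Z. \tag{8}
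$$
We work on this event and keep the notation $\lambda=n^2\tau$, $\boldsymbol\Theta$ and $F$.

**Example 1 (the printed bound fails).** Let every entry of $\mathbf Z^*$ be one, so that $q=2$. Take $\tau=C_3\widetilde\Delta\asymp\sqrt{(\log n)/n}$. A minimizer, with or without the entrywise constraint, satisfies $\mathcal L_\tau(\widehat{\mathbf Z})\le\mathcal L_\tau(\mathbf 0)$. By (8),
$$
\lambda\|\widehat{\mathbf Z}\|_F\le\lambda\|[\mathbf X,\widehat{\mathbf Z}]\|_*\le\lambda\sqrt n+4n\|\widehat{\mathbf Z}\|_F.
$$
For large $n$ we have $\lambda\ge8n$, so $\|\widehat{\mathbf Z}\|_F\le2\sqrt n$. The left side of (2) therefore tends to one, while its right side is $O\{(\log n)/n\}$.

**Example 2 (the entrywise bound is needed).** Put $k=\lfloor\sqrt n\rfloor$ and $s=\sqrt{k(n-k)}\sim n^{3/4}$. Let $\boldsymbol u$ and $\boldsymbol v$ be the indicator vectors of the first $k$ and last $n-k$ coordinates, scaled to unit length. Set
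$$
\mathbf Z^*=s\{(\boldsymbol u+\boldsymbol v)(\boldsymbol u+\boldsymbol v)^{\rm T}-\boldsymbol u\boldsymbol u^{\rm T}\}.
$$
Its entries lie in $[0,1]$ and its nonzero eigenvalues are $s(1\pm\sqrt5)/2$. Hence $q\le3$ and $\|\mathbf M^*\|_*\ge\sqrt5\,s$.

Let $\widehat{\mathbf Z}$ be an unconstrained minimizer, with $\lambda\ge c\sqrt{n\log n}$ for any fixed $c>0$. The optimality condition provides $\mathbf V=[\mathbf V_1,\mathbf V_2]$ with
$$
\|\mathbf V\|\le1,\qquad\langle\mathbf V,[\mathbf X,\widehat{\mathbf Z}]\rangle=\|[\mathbf X,\widehat{\mathbf Z}]\|_*,\qquad\lambda\mathbf V_2=-\nabla\ell(\widehat{\mathbf Z}).
$$
Inequality (5) holds for every $\widehat{\mathbf Z}$, so
$$
\langle\mathbf V,\mathbf M^*\rangle\ge\|[\mathbf X,\widehat{\mathbf Z}]\|_*-\|\boldsymbol\Theta\|_*\ge\sqrt5\,s-2\sqrt3\,F.
$$
On the other hand, (8) gives $|\boldsymbol u^{\rm T}\mathbf V_2\boldsymbol u|\le4k/\lambda$, so
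$$
\langle\mathbf V,\mathbf M^*\rangle\le\sqrt n+2s+4ks/\lambda=\{2+o(1)\}s.
$$
Since $(\sqrt5-2)^2/12>1/300$, we get $F^2/n^2\ge n^{-1/2}/300$ for large $n$. By contrast, Theorem 1 gives $O\{(\log n)^2/n\}$ for the constrained minimizer when equality holds in (3).

## 5 Conclusion

The error bound of Mao et al. (2024), once correctly scaled and applied to an entrywise bounded estimator, follows from two standard matrix inequalities and a two-point comparison. The comparison uses only that the square is Lipschitz on a bounded interval, and it places no structural condition on the penalty. It may therefore shorten the analysis of other penalized completion methods, including those for tensors.

## Supplementary Materials

We use Theorem 6.2 of Tropp (2012) in the following form. Let $\mathbf G$ be an $n\times L$ matrix with independent centered entries such that $\mathbb E|G_{ij}|^k\le\frac{k!}{2}v_{ij}B^{k-2}$ for all integers $k\ge2$. If every row and column sum of $(v_{ij})$ is at most $v$, then
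$$
\mathbb P\{\|\mathbf G\|>\sqrt{2vt}+2Bt\}\le de^{-t}\qquad(t>0). \tag{9}
$$
This is the cited theorem applied to the symmetric $d\times d$ matrices $G_{ij}(\boldsymbol e_i\boldsymbol e_{n+j}^{\rm T}+\boldsymbol e_{n+j}\boldsymbol e_i^{\rm T})$.

**Lemma S1.** *Under Assumptions 1, 2 and 4, if $\log d\le p_{\min}(n\vee L)$, then (4) holds.*

*Proof.* The hypothesis says that $(\log d)/p_{\min}\le\gamma$. We have $\mathbb E|w_{ij}-w'_{ij}|^k\le2p_{\min}^{1-k}$. So (9) with $v=2(n\vee L)/p_{\min}$, $B=1/p_{\min}$ and $t=4\log d$ gives the second bound in (4).

For any $\kappa>C_{\mathbf Z}$, Assumption 4 provides $t>0$ with $1\le\mathbb Ee^{t|\xi_{ij}|}\le t\kappa$. By Jensen's inequality,
$$
\mathbb Ee^{|\xi_{ij}|/\kappa}\le(t\kappa)^{1/(t\kappa)}\le e^{1/e}<3/2.
$$
Expanding the exponential and letting $\kappa\downarrow C_{\mathbf Z}$ gives $\mathbb E|\xi_{ij}|^k\le\frac{k!}{2}C_{\mathbf Z}^k$.

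Put $K=\bar\alpha C_{\mathbf Z}$, split $\boldsymbol\Xi$ into two matrices, and apply (9) to each with $t=3\log d$.

- For $(c_iw_{ij}\xi_{ij})$, take $v=K^2(n\vee L)/p_{\min}$ and $B=K/p_{\min}$. The norm is at most $(\sqrt6+6)K\gamma\le9K\gamma$.
- For $(c_i(\hat w_{ij}-w_{ij})\xi_{ij})$, condition on $\mathbf R$ and take $v=K^2\zeta_{\mathbf R}^2$ and $B=K\zeta_{\mathbf R}$. The norm is at most $K\zeta_{\mathbf R}(\sqrt{6\log d}+6\log d)\le9K\zeta_{\mathbf R}\log d$.

The total failure probability is at most $2d^{-2}\le d^{-1}$. ∎

## References

Alaya, M. Z. and O. Klopp (2019). Collective matrix completion. *Journal of Machine Learning Research* 20. arXiv:1807.09010.

Chardon, H., R. Pathak, and N. Zhivotovskiy (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. *Bernoulli* 20, 282–303.

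Koltchinskii, V., K. Lounici, and A. B. Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics* 39, 2302–2329.

Lafond, J. (2015). Low rank matrix completion with exponential family noise. *Conference on Learning Theory*.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*.

Liu, D. and H. Weng (2024). Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.

Mao, X., H. Wang, Z. Wang, and S. Yang (2024). Mixed matrix completion in complex survey sampling under heterogeneous missingness. arXiv:2402.03954.

Meir, R. and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* 4, 839–860.

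Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics* 11, 50–59.

Negahban, S. and M. J. Wainwright (2012). Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *Journal of Machine Learning Research* 13, 1665–1697.

Oymak, S., K. Mohan, M. Fazel, and B. Hassibi (2011). A simplified approach to recovery conditions for low rank matrices. arXiv:1103.1178.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.
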